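# On removing odd loops from defeasible theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** An argument built from defeasible rules may contribute to its own defeat, directly or through an odd loop of arguments. Such loops can leave a theory without extensions, and they are often regarded as a flaw in the rules. *Can the rules always be reformulated so that the odd loops disappear and the conclusions stay the same?*

We answer this question for finite propositional rule bases in the argument system of Roos. Premises are consistent and auxiliary atoms are allowed. Loops are counted among consistent, minimal arguments, a restriction that does not affect the extensions. We show (*i*) that every rule base has one reformulation that is free of odd loops for all premises and has the original extensions whenever there are any, (*ii*) that this can require exponentially many rules, (*iii*) that polynomial time suffices for normal default rules, and for rules over literals if extensions need only be preserved for literal premises, and (*iv*) that, apart from the existence of extensions, the absence of odd loops imposes no restriction on what a rule base can express. In particular, it does not guarantee *cumulativity*.

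*Key words:* argumentation, defeasible rules, self-defeat, default logic.

## 1. Introduction

Argument systems describe non-monotonic reasoning as a competition between arguments (Simari & Loui 1992; Pollock 1994; Dung 1995). In the system of Roos (2000), a conflict is charged to a least preferred last rule of the arguments involved. Every attack thus becomes an attack on a rule, and an extension is obtained by dividing the rules into defeated and undefeated ones.

A suitable division exists if the attacks form no loop of odd length. Otherwise there may be none. Roos takes this as a sign of faulty background knowledge that calls for a revision of the rules, but leaves the revision open. Since rules are written before the premises are known, one revision has to serve for all premises. *Can all odd loops be removed from a rule base without changing the extensions it has?*

There is good reason to expect a negative answer. Consider the rules of Makinson (1989):
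$$\top\leadsto p,\qquad p\vee q\leadsto\neg p .$$
Without premises, the only argument against the first rule uses that rule itself. There is one extension, and it contains $p$. If we now observe $p\vee q$, which we already believed, a second extension appears and the belief in $p$ is lost. This failure of cumulativity seems to be a visible trace of the odd loop. For finite logic programs it is one: a program without odd cycles cannot behave in this way, even with auxiliary atoms (Turner 2001). This leads to a second question. *Which forms of reasoning require odd loops?*

We will see that in the propositional argument system the only such form is having no extension at all. Everything else can be reproduced without odd loops, using auxiliary atoms and three levels of preference. Here loops are counted among consistent, minimal arguments.

Section 2 describes the argument system. Section 3 shows how rules can inspect the premises without their own conclusions feeding back into the inspection. Section 4 shows how to choose among any number of alternatives using even loops only. Section 5 combines these constructions to remove odd loops, and Section 6 identifies two cases in which this takes polynomial time. Section 7 determines the closure properties of rule bases without odd loops. Section 8 discusses related work and Section 9 concludes. Proofs are in Appendix A, and two procedures are in Appendix B.

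## 2. The argument system

Let $L$ be the propositional language over a finite set of atoms $At$. Formulas are built with $\top,\bot,\neg,\wedge,\vee$, and $\to$ is an abbreviation. Throughout, the premises $\Sigma$ form a *consistent* subset of $L$.

A *rule base* $(D,\succ)$ is a finite set of named rules with a strict partial order. A rule is either *ordinary*, $\alpha\leadsto\beta$, or *undercutting*, $\alpha\leadsto\neg r$ with $r\in D$. We write $ant(r)$ and $con(r)$ for its antecedent and consequent. Rules may contain auxiliary atoms outside $At$. If they do not, the rule base is *over* $At$.

The validity of an argument depends only on the rules it uses. We therefore represent arguments by sets of rules.

**Definition 1.** A set $R$ of ordinary rules is a *derivation* if it can be listed so that each antecedent follows from $\Sigma$ and the earlier consequents. It is *consistent* if $\Sigma\cup con(R)$ is consistent. It *supports* $\varphi$ if $\Sigma\cup con(R)\vdash\varphi$.

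**Definition 2.** A *conflict* is a minimal set $K$ of ordinary rules such that $\Sigma\cup con(K)$ is inconsistent. A *defeater* of a rule $r$ is a set of one of the following forms.

- $R\cup\{\alpha\leadsto\neg r\}$, where the undercutting rule is in $D$ and $R$ is a consistent derivation supporting $\alpha$.
- $(K\setminus\{r\})\cup\bigcup_{k\in K}R_k$, where $K$ is a conflict, $r$ is a $\succ$-minimal element of $K$, and each $R_k$ is a consistent derivation supporting $ant(k)$.

**Definition 3.** For $\Omega\subseteq D$, let $\mathit{Defeat}(\Omega)$ be the set of rules that have a defeater disjoint from $\Omega$. Let $A(\Omega)$ be the largest derivation disjoint from $\Omega$, and let
$$E(\Omega)=Th(\Sigma\cup con(A(\Omega))).$$
If $\Omega=\mathit{Defeat}(\Omega)$, then $E(\Omega)$ is an *extension* and $E(\Omega)\cap L$ is an *$L$-extension*. The *belief set* is the intersection of the $L$-extensions.

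**Definition 4.** The *defeat graph* for $\Sigma$ has an edge $r'\to r$ whenever $r'$ belongs to an inclusion-minimal defeater of $r$. An *odd loop* is a directed cycle of odd length, possibly of length one. A rule base is *free of odd loops* if there is no odd loop for any $\Sigma$.

Roos also admits arguments that rest on contradictions or contain unused rules. Counting those would make self-defeat ubiquitous: any argument against an applicable rule $r$ could be padded with $r$ itself. The last sentence of the next proposition shows that omitting them leaves his extensions unchanged.

**Proposition 1.** *$\Omega$ is a fixed point of Defeat if and only if $E=E(\Omega)$ is consistent and $\Omega$ consists exactly of the rules $r$ that satisfy one of the following conditions.*

(a) *Some rule $\alpha\leadsto\neg r$ outside $\Omega$ has $\alpha\in E$.*

(b) *The rule $r$ is ordinary, $ant(r)\in E$, and $con(r)$ is inconsistent with $\Sigma\cup\{con(r')\mid r'\in A(\Omega),\ r\not\succ r'\}$.*

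*The same holds if Definition 2 is relaxed by allowing inconsistent derivations, non-minimal conflicts, or both.*

We need two further facts. Both are essentially known (Richardson 1953; Roos 2000).

**Proposition 2.** *If there is no odd loop for $\Sigma$, there is an extension for $\Sigma$.*

**Proposition 3.** *Let $E$ be an extension for $\Sigma$ and let $\Sigma\subseteq\Sigma'$. Suppose that $E'=Th(E\cup\Sigma')$ is consistent and that every antecedent in $E'$ is already in $E$. Then $E'$ is an extension for $\Sigma'$. In particular, if $\Sigma'\subseteq E$, then $E$ is an extension for $\Sigma'$.*

## 3. Controllers

In Makinson's example, a conclusion supports an attack on the rule that produced it. To prevent this, we first decide what to conclude, and then draw the conclusion with a single weak rule. The decision is made by a controller.

**Definition 5.** A *controller* consists of a finite set $Z$ of auxiliary atoms, called *switches*, a *trigger* formula $\tau_z$ for each $z\in Z$, and an *output* formula $\beta$ over $At\cup Z$. Each switch is of one of two kinds.

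- The trigger of a *sensor* is a formula over $At\cup Z$.
- The trigger of an *internal* switch contains no atom of $At$, but may contain further auxiliary atoms.

For $s:Z\to\{0,1\}$, let $\varphi[s]$ be the result of substituting these values in $\varphi$. The assignment $s$ is a *state* for $\Sigma$ if, for every $z\in Z$,
$$s(z)=1\iff\Sigma\vdash\tau_z[s].$$

Draw a positive edge $y\to z$ if the switch $y$ occurs in $\tau_z$ under an even number of negations, and a negative edge if it occurs under an odd number. The controller is *even* if every cycle has an even number of negative edges.

Drawing the conclusion should not change the reading of any sensor.

**Definition 6.** An assignment $s$ is *safe* for $\Sigma$ if $\Sigma\cup\{\beta[s]\}$ is consistent and each sensor $z$ satisfies one of
$$\text{(S1) }\ \Sigma\vdash\tau_z[s],\qquad \text{(S2) }\ \neg\tau_z[s]\vdash\beta[s],\qquad \text{(S3) }\ \beta[s]\vdash\neg\tau_z[s].$$

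A controller is turned into rules as follows. For each switch $z$, take a fresh atom $k_z$ and the rules
$$n_z:\ \top\leadsto\neg z\wedge k_z,\qquad p_z:\ \top\leadsto z\wedge k_z,\qquad u_z:\ \tau_z\leadsto\neg n_z .$$
Let $\varphi'$ and $\varphi''$ be obtained from $\varphi$ by renaming the atoms of $At$ to two disjoint fresh copies. For a sensor $z$, put
$$\sigma_z=\tau_z\vee(\tau_z'\vee\beta')\vee\neg(\tau_z''\wedge\beta'').$$
Its three disjuncts test (S1), (S2) and (S3). The conclusion is drawn by the rule
$$d:\quad \bigwedge_{z\in Z}k_z\ \wedge\bigwedge_{z\text{ a sensor}}\sigma_z\ \leadsto\ \beta .$$
The preferences are $n_y\succ p_z\succ d$ for all $y,z\in Z$.

**Lemma 1.** *The rule base of an even controller is free of odd loops. If all states for $\Sigma$ are safe, its $L$-extensions for $\Sigma$ are the theories $Th(\Sigma\cup\{\beta[s]\})\cap L$, where $s$ ranges over these states.*

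The first claim holds for all premises, including those with unsafe states. Any consistent argument that uses $d$ is committed to a complete, safe assignment, and for such an assignment $d$ is of no help in proving a trigger.

## 4. Choosing between guards

A *test* has the form $\vdash q$ or $\nvdash q$, where $q$ is a formula over $At$ and the switches introduced so far. Given values $s$ of these switches, it holds if $\Sigma\vdash q[s]$, respectively $\Sigma\nvdash q[s]$. A *guard* is a conjunction of tests.

We want to choose a guard that holds and then draw the conclusion that belongs to it. The sensors of the other guards must be switched off, because the conclusion might change their readings.

**Example 1.** Take two sensors with $\tau_y=\neg z\wedge a$ and $\tau_z=\neg y\wedge b$. If $\Sigma\vdash a$ or $\Sigma\vdash b$, then in each state one sensor succeeds and switches the other off. This controller is even. Three sensors that switch each other off, however, form an odd cycle.

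The next lemma overcomes this obstacle.

**Lemma 2.** *Given an even controller and guards $T_1,\dots,T_m$, we can add switches, among them $c_1,\dots,c_m$, in polynomial time and without changing the old triggers, so that the controller remains even and the following holds.*

*Let $s$ be a state of the old switches for $\Sigma$ at which some guard holds. Then the states extending $s$ correspond one to one to the indices $j$ for which $T_j$ holds. In the state for $j$:*

1. *$c_j=1$, and $c_i=0$ for $i\ne j$;*
2. *the trigger of each new sensor is equivalent to $\top$, to $\bot$, or to $q[s]$ for a formula $q$ tested in $T_j$.*

The idea is to arrange the guards on a line along which a pointer can move. The pointer rests at a guard that holds. At a guard that fails, other sensors are consulted to find a direction in which to move. Sensors below the pointer are overridden in favour of moving up, and those above it in favour of moving down. Both overrides are monotone in the position of the pointer, so no odd cycle arises.

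A trigger equivalent to $\top$, or to the formula of a successful test $\vdash q$, satisfies (S1). A trigger equivalent to $\bot$ satisfies (S3). Hence, to verify safety, we need only check the consistency of $\Sigma\cup\{\beta[s]\}$ and the *negative tests of the chosen guards*.

## 5. Removing odd loops

We can now answer the first question.

**Theorem 1.** *Let $(D,\succ)$ be any rule base over $At$, with $N$ rules. We can construct a rule base $(D',\succ')$, with auxiliary atoms and three levels of preference, such that for every consistent $\Sigma\subseteq L$:*

1. *$(D',\succ')$ has no odd loop for $\Sigma$;*
2. *if $(D,\succ)$ has an extension for $\Sigma$, the two rule bases have the same $L$-extensions for $\Sigma$.*

*The size of $D'$ is at most $2^{O(N\log N)}$ times a polynomial in the size of $D$.*

Nothing is assumed about $D$. By Proposition 2, the new rule base also has an extension for those premises for which $D$ has none. For all other premises, both credulous and skeptical conclusions in $L$ are unchanged.

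An exponential increase cannot be avoided in general. It is already needed to guarantee the existence of extensions.

**Theorem 2.** *For every $n$ there is a rule base with $2n+3$ rules for which every $(D',\succ')$ that always has an extension and satisfies clause 2 of Theorem 1 has at least $2^n-1$ rules.*

## 6. Reformulation in polynomial time

The proof of Theorem 1 makes one choice among exponentially many guards. In two standard fragments it can be replaced by a short sequence of small choices.

A rule base is *normal* if all its rules are ordinary and $\succ$ is empty. By Proposition 1, its extensions are those of the corresponding normal defaults (Reiter 1980).

A rule base is *literal* if its antecedents are conjunctions of literals and its ordinary consequents are literals. Undercutting rules and preferences are allowed. This includes normal logic programs: the clause $h\leftarrow B,\ \mathrm{not}\ c_1,\dots,\mathrm{not}\ c_k$ becomes a rule $r:\bigwedge B\leadsto h$ together with the rules $c_i\leadsto\neg r$.

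**Theorem 3.** *From a normal or literal rule base over $At$ we can compute, in polynomial time, a rule base that is free of odd loops and satisfies clause 2 of Theorem 1*

1. *for all consistent $\Sigma\subseteq L$, in the normal case;*
2. *for all consistent sets of literals $\Sigma\subseteq L$, in the literal case.*

In the literal case we cannot simply read the premises and then compute an extension. Finding that a literal is *not* a premise is unsafe if we go on to conclude that literal. Instead, the controller collects premises one at a time and computes an extension of those collected. It stops when no premise lies outside this extension. By Proposition 3, the remaining premises need not be read.

## 7. Closure properties

We turn to the second question. Let $\mathcal E$ assign to each consistent $\Sigma\subseteq L$ a family of deductively closed subsets of $L$.

**Theorem 4.** *There is a rule base, possibly with auxiliary atoms, that is free of odd loops and has $\mathcal E(\Sigma)$ as its family of $L$-extensions for every $\Sigma$, if and only if:*

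- (E1) *$\mathcal E(\Sigma)$ is non-empty and depends only on $Th(\Sigma)$;*
- (E2) *each member of $\mathcal E(\Sigma)$ is consistent and contains $\Sigma$;*
- (E3) *if $E\in\mathcal E(\Sigma)$ and $\Sigma\subseteq\Sigma'\subseteq E$, then $E\in\mathcal E(\Sigma')$.*

Every rule base satisfies these conditions, except possibly non-emptiness. So the existence of extensions is the only consequence that freedom from odd loops has for reasoning in $L$.

For skeptical reasoning, let $C$ assign to each $\Sigma$ a consistent theory in $L$ that contains $\Sigma$ and depends only on $Th(\Sigma)$. The operation $C$ satisfies *Cut* if $\Sigma\subseteq\Sigma'\subseteq C(\Sigma)$ implies $C(\Sigma')\subseteq C(\Sigma)$. It is *cumulative* if the same assumption implies $C(\Sigma')=C(\Sigma)$.

**Corollary 1.** *Such an operation $C$ gives the belief sets of a rule base that is free of odd loops if and only if it satisfies Cut. The rule base can be chosen to have exactly one $L$-extension for every $\Sigma$ if and only if $C$ is cumulative.*

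A failure of cumulativity without odd loops can already be seen with four rules.

**Example 2.** Take
$$r_1:\top\leadsto\neg(a\wedge b),\quad r_2:\top\leadsto b,\quad r_3:\top\leadsto a,\quad u:b\leadsto\neg r_1,$$
with $r_1\succ r_2\succ r_3$. For $\Sigma=\emptyset$, the minimal defeaters are $\{r_2,u\}$ for $r_1$ and $\{r_1,r_2\}$ for $r_3$. There is no loop, and the only extension is $Th(\{a,b\})$.

For $\Sigma=\{a\}$, the conflict shrinks to $\{r_1,r_2\}$, so $\{r_1\}$ becomes a defeater of $r_2$. The only loop has length two. A second extension $Th(\{a,\neg b\})$ appears, and the belief in $b$ is lost.

The 2022 revision of Roos (2000) states cumulativity in the absence of odd loops. If padded arguments are counted, Example 2 has an odd loop and falls outside that statement. The example shows that the statement fails when only consistent, minimal arguments are counted.

## 8. Related work

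The absence of odd cycles is a classical sufficient condition for the existence of kernels (Richardson 1953), default extensions (Papadimitriou & Sideri 1994) and stable extensions of finite argumentation frameworks (Dung 1995). Papadimitriou and Yannakakis (1997) show that it is also necessary if a logic program is to have a model by virtue of its dependency structure alone. Theorem 1 gives a converse of a different kind: every rule base that always has an extension is equivalent on $L$ to one that satisfies the condition.

Turner (2001) proves that adding skeptical consequences to an order-consistent logic program leaves its answer sets unchanged. Finite programs without odd cycles are order-consistent. The program
$$a\leftarrow\mathrm{not}\ b,\qquad b\leftarrow c,\ \mathrm{not}\ a,\qquad c\leftarrow a$$
gains an answer set when its consequence $c$ is added. It therefore has no reformulation as a finite logic program without odd cycles that is correct for all added facts. Theorem 3 supplies a reformulation in the argument system.

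Marek, Treur and Truszczyński (1997) study which families of theories are the extensions of a default theory with fixed premises. Zhang (2002) lets the premises vary, and represents abstract non-monotonic systems satisfying cautious cut by normal default structures with additional tokens. Condition (E3) is the property that Dung (2016) calls credulous cumulativity. What Theorem 4 adds to this line of work is that the representation can be free of odd loops for all premises at once.

Other approaches keep the rules and change the treatment of odd loops (Pollock 1994; Baroni, Giacomin & Guida 2005). Liberatore (2007) studies the cost of translating default logic into variants in which the construction of an extension never fails. Here the semantics is left unchanged.

The restriction to consistent, minimal arguments follows Simari and Loui (1992); see also Wu and Podlaszewski (2015). Choosing an arbitrary true guard is the guarded command of Dijkstra (1975). Lemma 2 implements it with even loops while switching off the guards that are not chosen.

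## 9. Conclusion

Odd loops among consistent, minimal arguments can be removed from every finite propositional rule base, using auxiliary atoms, without changing its extensions for any premises that have one. Freedom from odd loops guarantees that extensions exist and places no further restriction on the conclusions. The reformulation can be exponentially large. It takes polynomial time for normal rules, and for literal rules with literal premises.

The construction preserves conclusions rather than the original arguments for them, and it does not make reasoning faster. The rule bases of Theorem 2 lack extensions for some premises. We leave open whether every rule base that always has an extension admits a reformulation of polynomial size.

## Appendix A

**Proof of Proposition 1.** Let $\Omega$ be a fixed point under any of the versions of Definition 2. Suppose that $A=A(\Omega)$ is inconsistent. List it as a derivation and take the shortest inconsistent initial segment. Without its last rule, this segment is a consistent derivation that supports all antecedents of the segment. The segment contains a conflict. A $\succ$-minimal rule of that conflict has a defeater contained in $A$, so it belongs to both $\Omega$ and $A$. This is a contradiction.

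It remains to show that, when $A$ is consistent, $r$ has a defeater disjoint from $\Omega$ exactly if (a) or (b) holds. All derivations disjoint from $\Omega$ are contained in $A$. Hence defeaters of the first form correspond to (a).

For a defeater of the second form, all antecedents of $K$ are in $E$, and so $K\setminus\{r\}\subseteq A$. This gives (b). Conversely, (b) yields a conflict $K\subseteq\{r\}\cup\{r'\in A\mid r\not\succ r'\}$. It contains $r$ because $A$ is consistent, and $r$ is minimal in it. Take $R_k=A$ for every $k\in K$. ∎

**Proof of Proposition 2.** Whether $r\in\mathit{Defeat}(\Omega)$ depends only on the predecessors of $r$, and the dependence is antitone. Treat the strongly connected components in topological order. Each has no odd cycle, so it splits into sets $S$ and $T$ with all its edges running between them.

Once the earlier components are fixed, the defeated part of $S$ is an antitone function of the defeated part of $T$, and conversely. The composition of these functions is monotone on a finite lattice. It has a fixed point, which settles the component. ∎

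**Proof of Proposition 3.** Let $\Omega$ be a fixed point giving $E$. The set $A(\Omega)$ is still a derivation for $\Sigma'$, and it generates $E'$. It is still the largest one disjoint from $\Omega$, since $E'$ contains no new antecedents.

Condition (a) is unchanged, and (b) remains true wherever it was true. A rule satisfying (b) for $\Sigma'$ has its antecedent in $E$ and its consequent inconsistent with $E'$. It is therefore outside $A(\Omega)$, and so in $\Omega$. By Proposition 1, $\Omega$ is a fixed point for $\Sigma'$. ∎

**Proof of Lemma 1.** For an assignment $s$, put
$$R_s=\{p_z\mid s(z)=1\}\cup\{n_z\mid s(z)=0\}.$$
This is a consistent derivation. It supports a formula $\varphi$ without atoms $k_z$ exactly if $\Sigma\vdash\varphi[s]$.

*Step 1: the rule $d$ is never needed to prove a trigger.* Let $R$ be a consistent derivation containing $d$. Then $R\setminus\{d\}$ supports $ant(d)$, and hence every $k_z$. So it contains $p_z$ or $n_z$ for each $z$, and by consistency not both. Thus $R=R_s\cup\{d\}$ for some $s$. Moreover, $\Sigma\cup\{\beta[s]\}$ is consistent, and $\Sigma\vdash\sigma_z[s]$ for each sensor $z$.

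The three disjuncts of $\sigma_z[s]$ have pairwise disjoint atoms, and $\Sigma$ shares atoms only with the first. Countermodels for them can therefore be combined. It follows that $\Sigma\vdash\sigma_z[s]$ exactly if (S1), (S2) or (S3) holds. So $s$ is safe.

Now suppose that $R$ supports $\tau_z$, that is, $\Sigma\cup\{\beta[s]\}\vdash\tau_z[s]$. We claim that $\Sigma\vdash\tau_z[s]$.

- If $z$ is internal, $\tau_z[s]$ shares no atom with the consistent set $\Sigma\cup\{\beta[s]\}$, so it is valid.
- Under (S1) there is nothing to prove.
- Under (S2), a model of $\Sigma\cup\{\neg\tau_z[s]\}$ would satisfy $\beta[s]$, and hence $\tau_z[s]$. So there is no such model.
- Condition (S3) would make $\Sigma\cup\{\beta[s]\}$ inconsistent.

Hence $R\setminus\{d\}$ supports every trigger that $R$ supports.

*Step 2: the defeat graph.* The conflicts without $d$ are the pairs $\{n_z,p_z\}$. In a conflict with $d$, the only minimal element is $d$. Consequently $u_z$ has no defeater, and the only minimal defeater of $p_z$ is $\{n_z\}$.

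A minimal defeater of $d$ does not contain $d$. Indeed, if we delete $d$ from a consistent derivation, the rest still supports $ant(d)$, and the other ordinary antecedents are $\top$.

A minimal defeater of $n_z$ has the form $R\cup\{u_z\}$, and $d\notin R$ by Step 1. Suppose that $p_y\in R$, so that $n_y\notin R$. Then $R\setminus\{p_y\}$ supports $\tau_z[y:=\top]$. If $y$ had no positive occurrence in $\tau_z$, this formula would entail $\tau_z$, contradicting minimality. So $y\to z$ is a positive edge of the controller. In the same way, $n_y\in R$ implies that $y\to z$ is a negative edge.

Thus neither $d$ nor any $u_z$ lies on a cycle. Every cycle is made up of paths $n_y\to p_y\to n_z$, corresponding to positive edges, and single edges $n_y\to n_z$, corresponding to negative edges. An odd loop would give a closed walk in the controller with an odd number of negative edges, and hence a cycle with this property. The controller is even, so there is no odd loop.

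*Step 3: the extensions.* A fixed point $\Omega$ contains no $u_z$, and exactly one of $n_z,p_z$ for each $z$. The switch rules outside $\Omega$ therefore form a set $R_s$. By Step 2, $n_z$ has a defeater disjoint from $\Omega$ exactly if $\Sigma\vdash\tau_z[s]$. The status of $d$ is determined by that of the other rules and does not affect them. So fixed points correspond one to one to states.

If $s$ is safe, then $R_s$ supports $ant(d)$ and $R_s\cup\{d\}$ is consistent. Hence $d$ is undefeated and $A(\Omega)=R_s\cup\{d\}$. Its consequences in $L$ are those of $\Sigma\cup\{\beta[s]\}$. ∎

**Proof of Lemma 2.** *Blocks.* Let $\Phi$ be built from tests with $\wedge$ and $\vee$, and let $h,l$ be switches or constants. The *block* $\Phi\langle h,l\rangle$ has a fresh sensor $z$ for each occurrence of a test in $\Phi$:

| Test | Trigger of $z$ | Represented by |
|---|---|---|
| $\vdash q$ | $h\vee(l\wedge q)$ | $z$ |
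| $\nvdash q$ | $\neg h\wedge(\neg l\vee q)$ | $\neg z$ |

The block also has an internal switch, its *head*, with trigger $h\vee(l\wedge\Phi^*)$. Here $\Phi^*$ is obtained from $\Phi$ by replacing each test by the literal that represents it.

Call the block *live* if $h=0$ and $l=1$. In a live block, each sensor's trigger is equivalent to its formula $q$. In any other block, it is equivalent to a constant. In both cases the head has the value $h\vee(l\wedge\Phi)$, where $\Phi$ now stands for its truth value at $s$ and $\Sigma$.

*The line.* Put $U_j=\bigvee_{i>j}T_i$, with $U_m=\bot$. Let $\overline T_j$ be the disjunction of the opposites of the tests in $T_j$, so that it holds exactly if $T_j$ fails. Put $x_0=\top$ and $x_{2m+1}=\bot$. For $j=1,\dots,m$, add four blocks, whose heads are named as follows:
$$v_j=T_j\langle x_{2j},x_{2j-2}\rangle,\qquad x_{2j-1}=U_j\langle v_j,x_{2j-2}\rangle,$$
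$$w_j=\overline T_j\langle x_{2j+1},x_{2j-1}\rangle,\qquad x_{2j}=U_j\langle x_{2j+1},w_j\rangle .$$
Finally, let $c_j$ be internal, with trigger $x_{2j-1}\wedge\neg x_{2j}$. The construction takes polynomial time.

*Evenness.* No edge leads from a new switch to an old one, and no edge leaves a $c_j$. Colour the sensors of negative tests black, and all other switches of the blocks white. An edge between these switches is negative exactly if its ends have different colours. So every new cycle has an even number of negative edges.

*States.* Given $s$, the values of $x_1,\dots,x_{2m}$ determine all other new switches. Eliminating the others leaves the equations
$$x_k=x_{k+1}\vee(x_{k-1}\wedge g_k)\qquad(1\le k\le 2m),$$
where
$$g_{2j-1}=T_j\vee U_j,\qquad g_{2j}=\overline T_j\wedge U_j .$$
A solution is non-increasing in $k$. So there is a $t\in\{0,\dots,2m\}$ such that $x_k=1$ exactly for $k\le t$. Such a vector is a solution exactly if $g_t=1$ (when $t>0$) and $g_{t+1}=0$ (when $t<2m$).

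- The value $t=0$ is impossible, since some guard holds and so $g_1=1$.
- The value $t=2m$ is impossible, since $g_{2m}=0$.
- A value $t=2j$ with $0<j<m$ is impossible, since $g_{2j}$ implies $U_j$, which equals $g_{2j+1}$.
- For $t=2j-1$, the condition is $(T_j\vee U_j)\wedge(T_j\vee\neg U_j)$, which is $T_j$.

This proves the correspondence and clause 1.

*Live blocks.* Let $t=2j-1$. All four blocks with index $i<j$ have $h=1$. All four with index $i>j$ have $h=l=0$. Since $T_j$ holds, $v_j=1$ and $w_j=0$, so neither block for $U_j$ is live. The only live blocks are those for $T_j$ and $\overline T_j$. This proves clause 2. ∎

**Proof of Theorem 1.** A *certificate* consists of sets $H,\Omega\subseteq D$ and a listing $r_1,\dots,r_k$ of the set $A$ of ordinary rules in $H\setminus\Omega$. Let $U$ be the set of rules undercut by members of $H\setminus\Omega$. We require that $U\subseteq\Omega$ and that $\Omega\setminus U$ consists of ordinary rules in $H$. There are at most $4^N N!$ certificates, and $H=\Omega=\emptyset$ gives one.

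Put $\gamma=\bigwedge con(A)$. The guard of the certificate consists of the following tests:

- $\vdash\big(\bigwedge_{j<i}con(r_j)\big)\to ant(r_i)$, for $1\le i\le k$;
- $\vdash\gamma\to ant(r)$, for $r\in H$;
- $\vdash\neg\big(con(r)\wedge\bigwedge\{con(r')\mid r'\in A,\ r\not\succ r'\}\big)$, for $r\in\Omega\setminus U$;
- $\nvdash\gamma\to ant(r)$, for $r\in D\setminus H$;
- $\nvdash\neg\gamma$.

Suppose that the guard holds. Then $A$ is a consistent derivation, and $H$ is the set of rules whose antecedents it supports. So $A=A(\Omega)$. The rules satisfying (a) are those in $U$, and the rules in $\Omega\setminus U$ satisfy (b). Any rule satisfying (b) is an ordinary rule in $H\setminus A$, and hence in $\Omega$. By Proposition 1, $Th(\Sigma\cup\{\gamma\})$ is an extension.

Conversely, every fixed point $\Omega$ has a certificate whose guard holds. Let $H$ consist of the rules with antecedent in $E(\Omega)$, and list $A(\Omega)$ as a derivation.

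Apply Lemma 2 to the empty controller and these guards. Take the output $\beta=\bigwedge_j(c_j\to\gamma_j)$, where $\gamma_j$ belongs to the $j$th certificate. Let $(D',\succ')$ be the rule base of this controller. It has the stated size, and clause 1 follows from Lemma 1.

If $D$ has an extension for $\Sigma$, some guard holds. In the state for $j$, the output is equivalent to $\gamma_j$, which is consistent with $\Sigma$. Every negative test $\nvdash q$ of the chosen guard has $\neg q\vdash\gamma_j$, so (S2) holds. All states are therefore safe, and Lemma 1 gives clause 2. ∎

**Proof of Theorem 2.** Let $At=\{a_1,\dots,a_n,e,g\}$. Without preferences, take the rules
$$\top\leadsto a_i,\quad \top\leadsto\neg a_i\quad(1\le i\le n),\qquad r:\top\leadsto e,\qquad e\leadsto\neg r,\qquad g\leadsto\neg r .$$
For each of the $2^n$ complete conjunctions $\chi$ of literals over $a_1,\dots,a_n$, put $\Sigma_\chi=\{\chi\to g\}$.

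An extension for $\Sigma_\chi$ decides every $a_i$. The rule $r$ cannot be undefeated, since it would then undercut itself. Once it is defeated, $e$ is not derivable, so its defeat requires $g$. It follows that $Th(\{\chi,g\})$ is the unique extension for $\Sigma_\chi$.

Let $D'$ have $M$ rules, and let $E$ be one of its extensions for $\Sigma=\emptyset$. Choose a model of $E$ and, for each antecedent $\alpha\notin E$, a model of $E\cup\{\neg\alpha\}$. This gives at most $M+1$ models.

If $M+1<2^n$, some $\chi$ is false in all of them. They then all satisfy $\Sigma_\chi$. By Proposition 3, $Th(E\cup\Sigma_\chi)$ is an extension of $D'$ for $\Sigma_\chi$. It does not contain $\chi$, which contradicts clause 2. ∎

**Proof of Theorem 3.** We build controllers for the two procedures of Appendix B. Each round is one application of Lemma 2. The data of a round are computed from the earlier switches $c_j$ by internal switches, in three ways.

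- An internal switch whose trigger contains only earlier switches is a Boolean gate.
- If its trigger also contains fresh auxiliary atoms, it has value 1 exactly if the substituted trigger is valid, because $\Sigma$ is consistent. Encode a 3-CNF formula by one switch $b_C$ for each possible clause $C$ over such atoms. The trigger $\neg\bigwedge_C(b_C\to C)$ then decides its unsatisfiability. Hence any polynomial-time computation with an NP oracle can be carried out by an acyclic set of internal switches, constructed in polynomial time.
- An internal switch $z$ with trigger $z$ may take either value. It provides a free choice.

The only new cycles of this kind are positive self-loops, so the controllers are even. If some guard holds in every round, their states correspond to the runs of the procedure. By Lemma 1, it suffices to show that some guard always holds, that all runs are safe, and that the runs produce exactly the required extensions.

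*The normal case.* By Proposition 1, the extensions are the theories $E=Th(\Sigma\cup con(G))$, where $G$ is a consistent derivation and every rule outside $G$ has its antecedent outside $E$ or its consequent inconsistent with $E$.

If *stop* fails, some open rule has a supported antecedent, and then *apply* or *reject* holds for it. Each such choice closes a rule, so every run chooses *stop* by round $N+1$. The set $G$ is always a consistent derivation, and a rejected consequent remains inconsistent with $\Sigma\cup con(G)$. So every run produces an extension.

Conversely, any extension is produced by applying its derivation $G$ in order, rejecting the rules whose consequents are inconsistent with it, and stopping.

The output is consistent with $\Sigma$. It entails the formula $\gamma\wedge con(r)$ of each chosen *apply*, so the negative test of that guard satisfies (S3). The tests of *stop* satisfy (S2). Thus all runs are safe.

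*The literal case.* For a consistent set of literals $Y$, every extension has the form $Th(M)$ for a consistent set of literals $M\supseteq Y$. Let $F(Y)$ be the family of these sets $M$, or $\{Y\}$ if there are none. For sets of literals we have
$$Y\subseteq\Sigma\subseteq M\in F(Y)\ \Longrightarrow\ M\in F(\Sigma).\tag{$*$}$$
This follows from Proposition 3 if $Y$ has an extension. Otherwise $Y=\Sigma=M$.

For literal rules and premises, the conditions of Proposition 1 can be checked in polynomial time. So the set $M$ in the procedure can be computed in polynomial time with an NP oracle. It always belongs to $F(Y)$.

Throughout a run, $Y\subseteq\Sigma$. The guard *stop* holds exactly if $\Sigma\subseteq M$. If it fails, some literal of $\Sigma$ lies outside $M$, hence outside $Y$, and can be learned. At most $|At|$ literals can be learned, so every run stops. By $(*)$, it stops with $M\in F(\Sigma)$.

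Conversely, any extension for $\Sigma$ is produced by choosing its fixed point as $\Omega_0$, learning all of $\Sigma$, and stopping.

The output is consistent with $\Sigma$, since $\Sigma\subseteq M$. The only negative tests are those of *stop*, and they satisfy (S2). Thus all runs are safe. ∎

**Proof of Theorem 4.** The definitions depend only on $Th(\Sigma)$, so necessity follows from Propositions 1–3.

For sufficiency, choose one formula from each equivalence class of consistent formulas of $L$. For each chosen $\varphi$ and each $E\in\mathcal E(\{\varphi\})$, form a guard with the following tests:

- $\vdash\varphi$;
- $\nvdash\neg\omega$, for every complete conjunction of literals $\omega$ over $At$ that describes a model of $E$.

This guard holds exactly if $\Sigma\vdash\varphi$ and $\Sigma\subseteq E$. In that case, (E3) gives $E\in\mathcal E(\Sigma\cup\{\varphi\})$, and (E1) gives $E\in\mathcal E(\Sigma)$. Conversely, each $E\in\mathcal E(\Sigma)$ has a guard that holds, with $\varphi$ equivalent to $\Sigma$. In particular, some guard always holds.

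Apply Lemma 2 and take $\beta=\bigwedge_j(c_j\to\gamma_j)$, where $\gamma_j$ axiomatizes the theory $E$ of the $j$th guard. The chosen $\gamma_j$ is consistent and entails $\Sigma$. Each negative test of its guard satisfies (S2), since $\omega\vdash\gamma_j$. Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** If $\Sigma\subseteq\Sigma'\subseteq C(\Sigma)$, then by (E3) every $L$-extension for $\Sigma$ is one for $\Sigma'$. This gives Cut, and it gives cumulativity if $L$-extensions are unique.

Conversely, let $C$ satisfy Cut. With closures taken in $L$, put
$$\mathcal E(\Sigma)=\{C(\Gamma)\mid\Gamma\subseteq Th(\Sigma)\subseteq C(\Gamma)\}.$$
This family contains $C(\Sigma)$, and (E1)–(E3) hold. By Cut, each member includes $C(\Sigma)$, so the intersection is $C(\Sigma)$. If $C$ is cumulative, each member equals $C(\Sigma)$. Now apply Theorem 4. ∎

## Appendix B

In each round, one guard that holds is chosen and its action is performed. Once *stop* has been chosen, the data no longer change and only *stop* is offered.

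Sets are stored in switches. A conjunction over a stored set is written as $\bigwedge_i(b_i\to\varphi_i)$, where $b_i$ records membership. A guard that is offered only when a switch $b$ is on gets the additional test $\vdash b$. A negative test that is required only when $b$ is on is written as $\nvdash b\wedge q$. When $b$ is off, this test holds and satisfies (S3). In this way each round has a fixed list of guards of polynomial size.

**Procedure for normal rules.** Initially $G=\emptyset$ and all $N$ rules are open. In each of $N+1$ rounds, let $\gamma=\bigwedge con(G)$ and offer the following guards.

| Name | Tests | Action |
|---|---|---|
| *apply* $r$, for $r$ open | $\vdash\gamma\to ant(r)$ and $\nvdash\neg(\gamma\wedge con(r))$ | add $r$ to $G$ and close $r$ |
| *reject* $r$, for $r$ open | $\vdash\neg(\gamma\wedge con(r))$ | close $r$ |
| *stop* | $\nvdash\gamma\to ant(r)$, for all open $r$ | none |

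The output is the final $\gamma$.

**Procedure for literal rules.** Choose $\Omega_0\subseteq D$ freely, and put $Y=\emptyset$. In each of $|At|+1$ rounds, compute a set of literals $M$ as follows.

- If $\Omega_0$ is a fixed point for the premises $Y$, take the literals of its extension.
- Otherwise, if $Y$ has an extension, use the lexicographically first fixed point instead.
- If $Y$ has no extension, take $M=Y$.

Let $\gamma=\bigwedge M$ and offer the following guards.

| Name | Tests | Action |
|---|---|---|
| *learn* $\ell$, for a literal $\ell\notin Y$ | $\vdash\ell$ | add $\ell$ to $Y$ |
| *stop* | $\nvdash\gamma\to\ell$, for all literals $\ell\notin M$ | none |

The output is the final $\gamma$.

## References

Baroni, P., M. Giacomin, and G. Guida. 2005. SCC-recursiveness: a general schema for argumentation semantics. *Artificial Intelligence* 168.

Dijkstra, E. W. 1975. Guarded commands, nondeterminacy and formal derivation of programs. *Communications of the ACM* 18.

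Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77.

Dung, P. M. 2016. An axiomatic analysis of structured argumentation with priorities. *Artificial Intelligence* 231.

Liberatore, P. 2007. Where fail-safe default logics fail. *ACM Transactions on Computational Logic* 8.

Makinson, D. 1989. General theory of cumulative inference. In *Non-Monotonic Reasoning*, LNCS 346. Springer.

Marek, V. W., J. Treur, and M. Truszczyński. 1997. Representation theory for default logic. *Annals of Mathematics and Artificial Intelligence* 21.

Papadimitriou, C. H., and M. Sideri. 1994. Default theories that always have extensions. *Artificial Intelligence* 69.

Papadimitriou, C. H., and M. Yannakakis. 1997. Tie-breaking semantics and structural totality. *Journal of Computer and System Sciences* 54.

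Pollock, J. L. 1994. Justification and defeat. *Artificial Intelligence* 67.

Reiter, R. 1980. A logic for default reasoning. *Artificial Intelligence* 13.

Richardson, M. 1953. Solutions of irreflexive relations. *Annals of Mathematics* 58.

Roos, N. 2000. On resolving conflicts between arguments. *Computational Intelligence* 16. Revised version, 2022: arXiv:2209.09838.

Simari, G. R., and R. P. Loui. 1992. A mathematical treatment of defeasible reasoning and its implementation. *Artificial Intelligence* 53.

Turner, H. 2001. Order-consistent programs are cautiously monotonic. *Theory and Practice of Logic Programming* 1.

Wu, Y., and M. Podlaszewski. 2015. Implementing crash-resistance and non-interference in logic-based argumentation. *Journal of Logic and Computation* 25.

Zhang, G.-Q. 2002. Axiomatic aspects of default inference. arXiv:cs/0207087.
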